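# Near-Optimal Adaptive Search for Convex Stochastic Optimization on Arbitrary Discrete and Continuous Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a noisy convex Lipschitz objective over an arbitrary known bounded region of $\mathbb R^m$, when only feasible points can be simulated. We prove that the worst-case number of observations needed for accuracy $\epsilon$ is $\epsilon^{-(m+3)/2}$, up to logarithms and a constant factor per dimension. This holds in every norm, however many pieces the region has. Additional continuous variables that enter convexly cost only a polynomial factor. For weakly convex Lipschitz objectives, which may be nonsmooth and multimodal, the exponent is $(m+4)/2$. With bounded observations, the convex rate is attained by a single observation per iteration, even if the objective changes at every iteration. On two-dimensional grids with uneven levels, the worst-case exponent is $7/3$.

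*Keywords:* Stochastic optimization, simulation optimization, adaptive search, convexity, minimax rates

## 1. Introduction

Many simulation models can be run only at feasible designs. Integer requirements, catalog sizes and either-or constraints break the set of such designs into many pieces. The expected performance is often convex nonetheless. It is then natural to ask whether observations on some pieces can rule out others, so that most pieces need never be visited.

We study the problem (P1),

$$f^*=\inf_{x\in S}f(x),\qquad f(x)=\mathbb E[g(x,\xi)], \tag{1}$$

where the region $S$ is known and $g(x,\xi)$ can be observed only for $x\in S$. A design is written $x=(u,v)$. The vector $u$ ranges over an arbitrary bounded set $U\subset\mathbb R^m$, and $v$ ranges over a convex set $V(u)\subset\mathbb R^d$. Taking $d=0$ gives $S=U$, so every bounded region is included.

When $S$ and $f$ are convex, a number of observations of order $\epsilon^{-2}$ suffices, up to logarithms and a polynomial in the dimension [8]. On a union of $K$ convex sets, solving the pieces separately multiplies this cost by $K$. Alternatively, one can ignore convexity and use Lipschitz continuity, at a cost of order $\epsilon^{-(m+2)}$ when $d=0$ [13]. To our knowledge, these are the best available guarantees for general regions.

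Kiatsupaibul, Smith and Zabinsky [11, 12] introduced single observation search algorithms (SOSA), which pool observations in shrinking balls. In [12] they prove almost sure convergence for continuous objectives on finite unions of compact convex sets. Their result gives no rate, and it requires every piece to be sampled infinitely often. Their motivation is that stochastic approximation does not apply on such regions, and their test problem has a convex objective. We ask how much of the efficiency of convex stochastic approximation can be recovered there.

More is known with other information or on special regions. With exact subgradients, cutting plane methods are governed by the Helly number of the region [3]. On the integer lattice in fixed dimension, logarithmically many exact comparisons suffice [20]. A general region offers neither subgradients nor the lattice points from which cuts can be built.

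In this paper, we determine the worst-case rate on general regions. We define a geometric quantity, the *needle number* of $U$, and show that it bounds the cost of a simple adaptive random search (Theorem 1). It also bounds from below the cost of every algorithm on the hardest subset of $U$ (Theorem 2). Its largest possible value is of order $\epsilon^{-(m-1)/2}$ (Theorem 3). Thus convexity reduces the number of designs that must be simulated to roughly the square root of the Lipschitz count $\epsilon^{-m}$, with no assumption on the shape of the region. No nonadaptive design achieves this (Proposition 1).

The result also applies to nonconvex objectives. On any region, a weakly convex Lipschitz function can be minimized globally at the worst-case rate for twice differentiable functions (Corollary 1). That rate was known for smooth functions [21], and on an interval it follows from adaptive convex regression [19]. Theorem 4 shows that one observation per iteration suffices, even for an objective that changes over time. Theorem 5 treats grids with uneven levels. All our bounds count observations and not arithmetic operations.

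Several ideas come from earlier work. Screening unsimulated designs by convexity appears in [7, 14], and uniform sampling from the remaining candidates appears in [16, 22]. Our leave-one-out argument follows [5, 10], and the needle number is an analogue of the star number of [9]. Theorem 3 uses a covering theorem of Arya, da Fonseca and Mount [1]. Section 4 uses the exploration-by-optimization method of [15]. The closest results on its key inequality are the one-dimensional bounds of [2, 4], and [2] also gives examples that are exponentially hard for Thompson sampling.

## 2. An Adaptive Search Algorithm

Fix a norm $\|\cdot\|$ on $\mathbb R^m$, and let $\mathcal C$ be the class of convex functions on $\mathbb R^m$ that are $1$-Lipschitz in this norm. Define

$$F(u)=\min_{v\in V(u)}f(u,v),\qquad \gamma=\frac1{5(m+1)}.$$

To *evaluate* $u$ with accuracy $\tau$ and risk $\delta'$ means to produce $v\in V(u)$ and a number $\hat F$ such that, with probability at least $1-\delta'$,

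$$|\hat F-F(u)|\le\tau\quad\text{and}\quad f(u,v)\le F(u)+\tau. \tag{2}$$

The algorithm samples among the points that could still improve substantially on the best value found.

**Plausible Set Search (PSS)**

We are given:

- An accuracy $\epsilon\in(0,1)$ and a risk $\delta\in(0,1)$. Put $\tau=\gamma\epsilon/16$.
- A maximal subset $X\subset U$ with pairwise distances at least $\epsilon/4$.

**Step 0:** Set the pool $P=X$ and $k=1$.

**Step 1:** Sample $u_k$ uniformly from $P$. Evaluate it with accuracy $\tau$ and risk $\delta/(4k^2)$, obtaining $v_k$ and $\hat F_k$.

**Step 2:** Let $P_k$ be the set of $u\in X$ for which some $\phi\in\mathcal C$ satisfies

$$|\phi(u_i)-\hat F_i|\le\tau\quad(i\le k),\qquad \phi(u)\le\min_{i\le k}\hat F_i-\epsilon/2. \tag{3}$$

**Step 3:** If $P_k$ is empty, stop. Return $\hat x=(u_i,v_i)$ and $\hat f^*=\hat F_i$ for an index $i$ minimizing $\hat F_i$.

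**Step 4:** If $|P_k|\le|P|/2$, replace $P$ by $P_k$. Increase $k$ by one and return to Step 1.

Condition (3) is a finite convex feasibility problem in the values and subgradients of $\phi$ at $u,u_1,\dots,u_k$. It is a linear program when the norm is polyhedral.

## 3. Convergence Analysis

We impose three conditions on (P1). Throughout, $c$ and $C$ denote positive universal constants, which may change from line to line.

**Assumption 1:** The set $U$ is nonempty and has diameter at most one. Each $V(u)$ is nonempty, compact and convex.

**Assumption 2:** The function $F$ agrees on $U$ with a member of $\mathcal C$. If $d\ge1$, each $f(u,\cdot)$ is convex and continuous with values in $[0,1]$.

For $d=0$, Assumption 2 says that $f$ is convex and Lipschitz. More generally, it holds after rescaling if $S=D\cap(U\times\mathbb R^d)$, the function $f$ is convex and Lipschitz on $D$, and $D$ is a polytope or a product of two compact convex sets.

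**Assumption 3:** Given the past and the chosen point, the error $Z=g(x,\xi)-f(x)$ satisfies $\mathbb E[e^{\lambda Z}]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, where $\sigma\ge0$ is known. If $d\ge1$, then $\sigma\le1$.

Put $R_\epsilon=\max\{1,\sigma^2/\epsilon^2\}$. For $d=0$, a sample mean of $\max\{1,\lceil2\sigma^2\tau^{-2}\log(2/\delta')\rceil\}$ observations gives (2).

For $d\ge1$, we use Theorem 2 of [8]. For a $[0,1]$-valued convex function on any convex body in $\mathbb R^d$, with sub-Gaussian noise, it gives an algorithm whose first $n$ optimality gaps sum to at most $d^2\sqrt n\,\mathrm{polylog}(n,d,1/\delta')$ with probability $1-\delta'$. We run it in the affine hull of $V(u)$, average its iterates, and take a sample mean at that average. This gives (2) with $d^4\tau^{-2}\,\mathrm{polylog}(d,1/\tau,1/\delta')$ observations.

**Definition 1.** *A finite set $E$ is a $t$-needle set if, for each $y\in E$, some $\chi_y\in\mathcal C$ equals $-t$ at $y$ and zero on $E\setminus\{y\}$. The needle number $\nu_t(U)$ is the largest size of a $t$-needle set contained in $U$.*

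The needle number is nonincreasing in $t$. The points of a needle set are $t$-separated, so $\nu_t(U)\le(1+2/t)^m$. Our first lemma turns approximate needles into exact ones, losing only a factor of two in depth.

**Lemma 1.** *Let $E$ be finite. Suppose that for each $y\in E$ some $\psi_y\in\mathcal C$ satisfies $\psi_y(y)\le-t$ and $|\psi_y|\le\gamma t$ on $E\setminus\{y\}$. Then each point of $E$ is at distance at least $2\gamma t$ from the convex hull of the others, and $E$ is a $(t/2)$-needle set.*

*Proof.* We may assume $|E|\ge2$. Fix $z\in E$. For $y\ne z$, let $s_y$ be a subgradient of $\psi_y$ at $z$. Its dual norm is at most one, and

$$s_y\cdot(x-z)\le2\gamma t\quad(x\in E),\qquad s_y\cdot(y-z)\le-(1-\gamma)t.$$

Let $x\in\mathrm{conv}(E\setminus\{z\})$. By Carathéodory's theorem, $x$ is a convex combination in which some $y\ne z$ has weight at least $1/(m+1)=5\gamma$. Since $\gamma\le1/10$,

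$$s_y\cdot(x-z)\le-5\gamma(1-\gamma)t+2\gamma t\le-2\gamma t.$$

Hence $\|x-z\|\ge2\gamma t$, which is the first claim.

By separation, some $s$ of dual norm at most one satisfies $s\cdot(x-z)\le-2\gamma t$ for all $x\in E\setminus\{z\}$. The affine function $\ell_{y,z}(x)=\frac12(s+s_y)\cdot(x-z)$ is therefore zero at $z$, nonpositive on $E$, and at most $-t/2$ at $y$. The function

$$\chi_y=\max\Big\{-t/2,\ \max_{z\ne y}\ell_{y,z}\Big\}$$

has the properties required in Definition 1. □

The next lemma shows that a random sample screens out most of the pool. For points $u_1,\dots,u_r$, let $\Pi(u_1,\dots,u_r)$ be the set of $u\in X$ for which some $\phi\in\mathcal C$ satisfies

$$|\phi(u_i)-F(u_i)|\le2\tau\quad(i\le r),\qquad \phi(u)\le\min_{i\le r}F(u_i)-\epsilon/4.$$

This set does not depend on the observational errors. Put

$$J=1+\left\lfloor\frac{\log(5/\epsilon)}{\log(1+\gamma/2)}\right\rfloor\le Cm\log(2/\epsilon).$$

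**Lemma 2.** *Let $r=16J\nu_{\epsilon/8}(U)$, and let $u_1,\dots,u_r$ be independent and uniform on a nonempty set $P\subset X$. Then $|P\cap\Pi(u_1,\dots,u_r)|\le|P|/2$ with probability at least $3/4$.*

*Proof.* Draw one more point $u_0$. Call an index $i\in\{0,\dots,r\}$ *exposed* if $u_i$ belongs to the set $\Pi$ formed from the other $r$ points, and let $\phi_i$ be a function witnessing this. An exposed point occurs only once in the sample, because $2\tau<\epsilon/4$.

Fix an index $i_0$ minimizing $F(u_i)$, and put $b=F(u_{i_0})-\epsilon/4$. Every exposed $i\ne i_0$ has $\phi_i(u_i)\le b$. The heights $F(u_i)-b$ lie in $[\epsilon/4,5/4]$. This range is covered by $J$ intervals $[t,(1+\gamma/2)t)$ with $t\ge\epsilon/4$. Group the exposed indices other than $i_0$ by these intervals.

Within a group, $\psi_i=\phi_i-b-t$ satisfies $\psi_i(u_i)\le-t$, and at every other member $j$,

$$|\psi_i(u_j)|\le\gamma t/2+2\tau\le\gamma t.$$

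By Lemma 1, the group has at most $\nu_{\epsilon/8}(U)$ members. Thus at most $1+J\nu_{\epsilon/8}(U)\le r/8$ indices are exposed.

By exchangeability, index $0$ is exposed with probability at most $1/8$. This probability equals the expected fraction of $P$ lying in $\Pi(u_1,\dots,u_r)$. Markov's inequality completes the proof. □

**Theorem 1.** *If Assumptions 1, 2 and 3 hold, then with probability at least $1-\delta$, PSS stops within*

$$C\,\nu_{\epsilon/8}(U)\,m\log(2/\epsilon)\,\big[m\log(2/\epsilon)+\log(1/\delta)\big]$$

*iterations, with $f(\hat x)\le f^*+\epsilon$ and $|\hat f^*-f^*|\le\epsilon$. On this event, up to a factor polynomial in $m,d,\log(2/\epsilon)$ and $\log(2/\delta)$, the number of observations is at most $\nu_{\epsilon/8}(U)R_\epsilon$ if $d=0$, and at most $\nu_{\epsilon/8}(U)\epsilon^{-2}$ if $d\ge1$.*

*Proof.* Let $\mathcal G$ be the event that (2) holds at every iteration. Its probability is at least $1-\delta/2$.

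On $\mathcal G$, the extension of $F$ satisfies the first condition in (3). If $P_k$ is empty, it follows that $F>\hat f^*-\epsilon/2$ on $X$. Every point of $U$ is within $\epsilon/4$ of $X$, so $f^*\ge\hat f^*-3\epsilon/4$. Also $\hat f^*\ge f^*-\tau$ and $f(\hat x)\le\hat f^*+2\tau$. This proves both accuracy claims.

Call a run of iterations with the same pool a *phase*. There are at most $p=1+\lfloor\log_2|X|\rfloor$ phases, and $|X|\le(9/\epsilon)^m$. At the start of phase $j$, generate an infinite independent sequence of uniform points from its pool, to be used in order. Divide the sequence into blocks of the length $r$ in Lemma 2. Let $G_j$ be the index of the first block for which the conclusion of that lemma holds, with $G_j=0$ if the phase does not occur.

Given the past, $G_j$ is dominated by a geometric variable with success probability $3/4$. Hence the conditional mean of $2^{G_j}$ is at most $3$, and

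$$\mathbb P\Big(\sum_jG_j>2p+\log_2(2/\delta)\Big)\le(3/4)^p\,\delta/2\le\delta/2.$$

On $\mathcal G$, the set $P_k$ is contained in the set $\Pi$ of every completed block. Phase $j$ therefore lasts at most $rG_j$ iterations, which gives the iteration bound. Multiplying by the cost of an evaluation gives the bounds on observations. □

We turn to lower bounds. For the rest of the paper, $d=0$. Let $N(U,\epsilon)$ be the smallest budget with which some randomized adaptive algorithm finds an $\epsilon$-optimal point of $U$ with probability at least $3/4$, for every $f\in\mathcal C$, under independent normal errors of variance $\sigma^2$. We use the following standard argument several times.

**Lemma 3.** *Let $W_1,\dots,W_K$ be disjoint subsets of $U$, with $K\ge2$. Suppose that $f_i=f_0$ outside $W_i$, that $|f_i-f_0|\le2\epsilon$, and that all $\epsilon$-optimal points of $f_i$ lie in $W_i$. An algorithm that succeeds with probability at least $3/4$ on each of $f_1,\dots,f_K$ needs a budget $n\ge KR_\epsilon/16$.*

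*Proof.* Let $n_i$ be the expected number of observations in $W_i$ under $f_0$. The total variation distance between the runs under $f_0$ and $f_i$ is at most $n_i$, by coupling them until the first visit to $W_i$. If $\sigma>0$, their relative entropy is at most $2\epsilon^2n_i/\sigma^2$, so Pinsker's inequality also bounds the distance by $(\epsilon/\sigma)\sqrt{n_i}$. Averaging the success probabilities over $i$ gives

$$\frac34\le\frac1K+\min\Big\{\frac nK,\ \frac\epsilon\sigma\sqrt{\frac nK}\Big\},$$

and the claim follows. □

**Theorem 2.** *If $U$ satisfies Assumption 1 and $\nu_{2\epsilon}(U)\ge2$, then*

$$\frac1{16}\,\nu_{2\epsilon}(U)R_\epsilon\ \le\ \max_{U'\subset U}N(U',\epsilon)\ \le\ Cm^5\log^3(2/\epsilon)\,\nu_{\epsilon/8}(U)R_\epsilon.$$

*The upper bound does not require $\nu_{2\epsilon}(U)\ge2$.*

*Proof.* For the lower bound, let $U'$ be a largest $2\epsilon$-needle set. Apply Lemma 3 with $f_0=0$, the functions $\chi_y$, and singleton sets $W_i$.

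For the upper bound, use Theorem 1 with $\delta=1/4$. There are at most $Cm^2\log^2(2/\epsilon)\nu_{\epsilon/8}(U)$ evaluations, and each costs at most $Cm^3\log(2/\epsilon)R_\epsilon$ observations. □

The maximum over subsets cannot be dropped. A ball is an easy region, although its boundary contains large needle sets. Theorem 3 is our main result on rates.

**Theorem 3.** *For every $m\ge1$, every norm on $\mathbb R^m$, every $\sigma\ge0$ and $0<\epsilon\le1/2$,*

$$c^m\epsilon^{-(m-1)/2}R_\epsilon\ \le\ \sup_U N(U,\epsilon)\ \le\ C^m\epsilon^{-(m-1)/2}R_\epsilon\log^3(2/\epsilon),$$

*where $U$ ranges over sets of diameter at most one. PSS attains the upper bound, and the lower bound holds on a finite set.*

*Proof.* Two points at distance one form a $1$-needle set. By Theorem 2, it therefore suffices to show that for $0<t\le1$,

$$c^mt^{-(m-1)/2}\le\sup_U\nu_t(U)\le C^mt^{-(m-1)/2}. \tag{4}$$

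*Upper bound.* Let $E$ be a $t$-needle set of diameter at most one, and let $H=\mathrm{conv}(E)$ have dimension $k$. If $k\le1$, convexity gives $|E|\le2$. Otherwise work in the affine hull of $H$, with the origin at its centroid, so that $\|x\|\le1$ on $H$.

The covering theorem of [1] states that, for $0<\theta\le1$, such a body is covered by at most $C^k\theta^{-(k-1)/2}$ sets $z+Q$, where each $Q$ is convex and symmetric about the origin and $z+2Q\subset(1+\theta)H$. Take $\theta=t/2$. By a volume argument, each $z+Q$ is covered by at most $7^k$ cells $z'+Q/3$ with $z'\in z+Q$.

Suppose a cell contains distinct points $y,y'\in E$. Then

$$x=2y'-y\in z'+Q\subset(1+\theta)H.$$

Since $\chi_y\le0$ on $H$, the Lipschitz condition gives $\chi_y(x)\le\theta$. Hence $0=\chi_y(y')\le(-t+\theta)/2<0$, a contradiction. Each cell therefore contains at most one point of $E$.

*Lower bound.* Let $B$ be the unit ball of the norm. By Milman's ellipsoid theorem [18, Chapter 7], there is an inner product whose unit ball $\mathcal E$ is covered by $C_0^m$ translates of $B$, and also by $C_0^m$ translates of the polar body $B^\circ$. Here $C_0$ is universal. Write $|\cdot|$ for the associated Euclidean norm.

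Put $G=\mathcal E\cap B\cap B^\circ$. The intersection of $\mathcal E$ with one translate of each kind lies in a translate of $2G$. Thus $\mathrm{vol}(G)\ge\kappa^m\mathrm{vol}(\mathcal E)$, where $\kappa=1/(2C_0^2)$. Let $\omega$ be the fraction of the sphere of radius $\kappa/2$ that lies in $G$. Since $G$ is star-shaped, $\kappa^m\le(\kappa/2)^m+\omega$, so $\omega\ge\kappa^m/2$.

A cap of chordal radius $\rho$ occupies at most a fraction $\rho^{m-1}$ of the unit sphere. A maximal $2\sqrt t$-separated subset $Y$ of the part of our sphere in $G$ therefore has at least $c^mt^{-(m-1)/2}$ points. The set $Y/2$ has diameter at most one in the original norm. For $y\in Y$, define

$$\chi(x)=\max\Big\{-t,\ \max_{z\in Y\setminus\{y\}}\langle z,x-z/2\rangle\Big\}.$$

This function belongs to $\mathcal C$ because $Y\subset B^\circ$. For $z,z'\in Y$, we have $\langle z,z'/2-z/2\rangle=-|z-z'|^2/4$. Thus $\chi$ equals $-t$ at $y/2$ and zero on the rest of $Y/2$. This proves (4). □

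Because the region is arbitrary, a known nonconvex part of the objective can be moved into it. Below, $D_m$ is the Euclidean ball of radius $1/2$ about the origin, and $\epsilon_0$ is a small universal constant.

**Corollary 1.** *Under Assumptions 1 and 3, a budget of $C^m\epsilon^{-m/2}R_\epsilon\log^3(2/\epsilon)$ finds an $\epsilon$-optimal point with probability at least $3/4$ in each of the following cases.*

*(a) $f=\phi+h$, where $\phi\in\mathcal C$ and $h$ is any known function bounded below on $U$.*

*(b) $U\subset D_m$, the function $f$ is $1$-Lipschitz on $D_m$ in the Euclidean norm, and $f(u)+|u|^2$ is convex there.*

*In case (b), with $U=D_m$, normal errors and $\epsilon\le\epsilon_0$, a budget of $c^m\epsilon^{-m/2}R_\epsilon$ is necessary.*

*Proof.* In (a), discard the points with $h>\inf h+2$. This leaves $f^*$ unchanged. The set of pairs $(u,h(u))$ then has diameter at most three in the norm $\|u\|+|a|$ on $\mathbb R^{m+1}$. On this set, the objective is the convex $1$-Lipschitz function $\phi(u)+a$. Rescale and apply Theorem 1 and (4) in dimension $m+1$.

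In (b), the function $(f+|u|^2)/2$ is convex and $1$-Lipschitz on $D_m$, so it extends to a member of $\mathcal C$. Apply (a) to $f/2$.

For the lower bound, put $\rho=\sqrt{8\epsilon}$. Choose at least $(4\rho)^{-m}$ disjoint open balls of radius $\rho$ with centers $z_i\in D_m$. The functions

$$f_i(u)=-2\epsilon\big(1-|u-z_i|^2/\rho^2\big)_+^2$$

are $1$-Lipschitz and have $2$-Lipschitz gradients, so they satisfy (b). Apply Lemma 3 with $f_0=0$. □

The next result shows that adaptive sampling is essential to these rates.

**Proposition 1.** *Let $U=D_m$ with the Euclidean norm, let the errors be normal, and let $\epsilon\le\epsilon_0$. If the sample points are chosen independently of the observations, then success with probability $3/4$ for all $f\in\mathcal C$ requires a budget $n\ge c^m\epsilon^{-m}R_\epsilon$.*

*Proof.* The set $D_m$ contains at least $(c/\epsilon)^m$ disjoint balls of radius $\rho=7\epsilon$. One of them, with center $z$, receives an expected number $\bar n\le n(\epsilon/c)^m$ of observations. The functions

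$$f_\pm(u)=\max\{|u-z|,\ (\rho\pm(u_1-z_1))/2\}$$

agree outside this ball and differ by at most $\rho$ inside it. Each takes the value $\rho/3$, and $f_\pm\ge\rho/2$ wherever $\pm(u_1-z_1)\ge0$. Their $\epsilon$-optimal sets are therefore disjoint, so the two runs must have total variation distance at least $1/2$. As in Lemma 3, this distance is at most $\min\{\bar n,\rho\sqrt{\bar n}/(2\sigma)\}$. Hence $\bar n\ge cR_\epsilon$. □

## 4. The Case of a Single Observation per Iteration

PSS estimates each sampled value by replication. We now show that, as in SOSA, the search can instead be updated after every single observation. We allow the objective to change at each iteration, in which case there is no fixed value for replication to estimate.

Let $f_1,\dots,f_n\in\mathcal C$ be an arbitrary sequence fixed in advance, with values in $[0,1]$ on $U$. At iteration $k$, the algorithm chooses $u_k\in U$ and observes one number $Y_k\in[0,1]$ with conditional mean $f_k(u_k)$. Points may be revisited. Define

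$$\mathrm{Reg}_n=\mathbb E\sum_{k=1}^nf_k(u_k)-\inf_{u\in U}\sum_{k=1}^nf_k(u).$$

If all the $f_k$ equal $f$, a uniformly chosen iterate has expected optimality gap $\mathrm{Reg}_n/n$.

**Theorem 4.** *Let $U$ satisfy Assumption 1. For every $n$ and $0<t\le1$, there is a single observation algorithm with*

$$\mathrm{Reg}_n\le3tn+Cm^{5/2}\log^{3/2}(3/t)\sqrt{n\,\nu_{t/2}(U)}. \tag{5}$$

*In particular, one can achieve*

$$\mathrm{Reg}_n\le Cm^{5/2}\log^{3/2}(2n)\,n^{(m+1)/(m+3)}.$$

*For every norm and every $n$, there is a region on which every algorithm has $\mathrm{Reg}_n\ge c\,n^{(m+1)/(m+3)}$ for some constant sequence of objectives.*

*Proof.* Let $X\subset U$ be a $t$-net with $|X|\le(3/t)^m$. If $|X|=1$, always sample its point. Otherwise let $\mathcal F$ be the compact convex set of $[0,1]$-valued functions on $X$ that extend to members of $\mathcal C$. Write $\nu=\nu_{t/2}(U)$.

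The algorithm keeps a distribution $\pi$ on $X$, initially uniform. An *action* consists of a point $u\in X$ and a vector $\lambda\in[1/4,3/4]^X$. After observing $Y$ at $u$, the algorithm draws a bit $\zeta$ with mean $1/4+Y/2$ and updates

$$\pi'(y)=\frac{\pi(y)L_y(\zeta)}{\sum_z\pi(z)L_z(\zeta)},$$

where $L_y$ is the Bernoulli law with mean $\lambda(y)$. For $\eta>0$, $f\in\mathcal F$ and $y\in X$, define

$$\Phi(u,\lambda;f,y)=f(u)-f(y)+\frac1\eta\,\mathbb E_\zeta\log\frac{\pi(y)}{\pi'(y)},$$

where $\zeta$ has mean $1/4+f(u)/2$. Put $M=20(m+1)(1+\log_2(1/t))$. We claim that against every distribution of $(f,y)$, some random action has

$$\mathbb E\Phi\le t+16\eta\nu(M+1)^2/\gamma^2. \tag{6}$$

To prove this, let $w$ be the law of $y$, let $g_y=\mathbb E[f\mid y]\in\mathcal F$, and put $\bar g=\sum_yw_yg_y$. Set $g_y=\bar g$ when $w_y=0$. At a point $u$, choose $\lambda(y)=1/4+g_y(u)/2$, and write $\bar L=\sum_yw_yL_y$. By Pinsker's inequality,

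$$
\begin{aligned}
\mathbb E\log\frac{\pi(y)}{\pi'(y)}
&=-\mathrm{KL}\Big(\bar L\,\Big\|\sum_z\pi(z)L_z\Big)-\sum_yw_y\mathrm{KL}(L_y\|\bar L)\\
&\le-\frac12\sum_yw_y\big(g_y(u)-\bar g(u)\big)^2.
\end{aligned}\tag{7}
$$

It remains to choose $u$. Let $b=\min_X\bar g$, and consider the points $y$ with $g_y(y)\le b-t$. For each, choose $s\in\{t,2t,4t,\dots\}$ with $s\le\bar g(y)-g_y(y)<2s$. Both $\bar g(y)-b$ and $b-g_y(y)$ lie in $[0,2s)$. Group these points by $s$ and by the interval of length $\gamma s/2$ that contains $\bar g(y)-b$. There are at most $M$ groups. If there are none, a minimizer of $\bar g$ satisfies (6).

Otherwise let $Q$ be a group maximizing $A=s\,w(Q)$. Choose each $z\in Q$ with probability $w_z$, and a minimizer of $\bar g$ with the remaining probability. Then

$$\mathbb E[f(u)-f(y)]\le t+2MA+2A. \tag{8}$$

Join distinct $y,z\in Q$ by an edge if $|g_y(z)-\bar g(z)|$ or $|g_z(y)-\bar g(y)|$ exceeds $\gamma s/2$. On any independent set of this graph, the functions $g_y-\max_Q\bar g$ satisfy Lemma 1 with depth $s$. Every independent set therefore has at most $\nu$ points. The Motzkin–Straus inequality [17] then gives

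$$\sum_{y\in Q}w_y^2+2\sum_{\text{edges }\{y,z\}}w_yw_z\ge\frac{w(Q)^2}{\nu}.$$

Since $|g_y(y)-\bar g(y)|\ge s$ on $Q$, it follows that

$$\sum_{y,z\in Q}w_yw_z\big(g_y(z)-\bar g(z)\big)^2\ge\frac{\gamma^2A^2}{8\nu}. \tag{9}$$

By (7), (8) and (9), $\mathbb E\Phi\le t+2(M+1)A-\gamma^2A^2/(16\eta\nu)$. Maximizing over $A$ proves (6).

The payoff $\Phi$ is continuous on a product of compact sets. By the minimax theorem and uniform continuity, there is one finitely supported random action that satisfies (6), with $2t$ in place of $t$, for every fixed $(f,y)$. The algorithm uses such an action at each iteration.

For fixed $y\in X$, the logarithms telescope to $\log(\pi_1(y)/\pi_{n+1}(y))\ge-\log|X|$. Adding the error of the net gives

$$\mathrm{Reg}_n\le3tn+16\eta n\nu(M+1)^2/\gamma^2+\eta^{-1}\log|X|.$$

Optimizing $\eta$ proves (5). Now take $t=C_1n^{-2/(m+3)}$ with $C_1$ a large universal constant. If $t\le1$, then (4) gives $\nu\le nt^2$, and the second bound follows from (5). If $t>1$, it follows from $\mathrm{Reg}_n\le n$.

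For the lower bound, take $\epsilon=c_1n^{-2/(m+3)}\le1/8$ with $c_1$ a small universal constant. By (4), there is a $2\epsilon$-needle set of size $K\ge2$ with $K>128n\epsilon^2$. On this set, use Bernoulli observations with means $1/2+\chi_y$. Their relative entropy from the null mean $1/2$ is at most $16\epsilon^2$, so the proof of Lemma 3 applies with $\sigma^2=1/8$. For some $y$, a uniformly chosen iterate therefore misses $y$ with probability above $1/4$. Hence $\mathrm{Reg}_n\ge\epsilon n/2$. □

## 5. The Case of a Grid with Uneven Levels

The hard regions in Theorem 3 lie on spheres. We finish by showing that a polynomial loss already occurs when each variable is chosen freely from its own list of levels. We use the maximum norm, and call $U=A_1\times\dots\times A_m$, with $A_l\subset[0,1]$, a *grid*.

**Theorem 5.** *For $m\ge2$ and all sufficiently small $\epsilon$, there is a finite grid with*

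$$N(U,\epsilon)\ge c_m\epsilon^{-(m-1)/3}R_\epsilon,$$

*where $c_m>0$ depends only on $m$. For $m=2$, every grid satisfies*

$$N(U,\epsilon)\le C\epsilon^{-1/3}R_\epsilon\log^6(2/\epsilon).$$

*Proof.* *Lower bound.* Put $L=\lfloor(8m^2\epsilon)^{-1/3}\rfloor$ and $\kappa=1/(2mL^2)$. Give every variable the levels $(i+\kappa i^2)/(2L)$, for $i=0,\dots,L$. For some integer $T$, the set $E$ of index vectors $j$ with $\sum_lj_l=T$ has at least $L^{m-1}/m$ elements. Define

$$\ell_+(u)=2L\sum_lu_l-T-1,\qquad \ell_j(u)=\sum_l\frac{j_l+\kappa j_l^2-2Lu_l}{1+2\kappa j_l}\quad(j\in E).$$

At the grid point with index vector $i$,

$$\ell_j=T-\sum_li_l-\kappa\sum_l\frac{(i_l-j_l)^2}{1+2\kappa j_l}.$$

If $\sum_li_l<T$, then every $\ell_j\ge1/2$. If $\sum_li_l>T$, then $\ell_+\ge0$. If $i\in E$, then $\ell_i=0$ and all the other functions are at most $-\kappa$.

Divide these affine functions by $2mL$, which makes them $1$-Lipschitz, and let $f_0$ be their maximum. Then $f_0\ge0$ on the grid. Obtain $f_j$ by lowering the $j$th function by $2\epsilon\le\kappa/(2mL)$. The function $f_j$ equals $-2\epsilon$ at the point indexed by $j$. It differs from $f_0$ by at most $2\epsilon$, and only on the set $W_j$ where the $j$th function is the unique maximum. These sets are disjoint, so Lemma 3 applies.

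*Upper bound.* Let $X$ be the product of maximal $(\epsilon/4)$-separated subsets of $A_1$ and $A_2$. Put $w=\epsilon^{1/3}$ and $\Lambda=\log(2/\epsilon)$. For $u\in X$, let $u^-$ and $u^+$ be the lowest and highest points of $X$ on the vertical line through $u$ within distance $w$. Modify PSS to evaluate $u^-$ and $u^+$ whenever it samples $u$. Include all three points in (3), in the returned minimum and in the definition of $\Pi$, and divide the risk among them.

We show that at most $C\epsilon^{-1/3}\Lambda^4$ indices are now exposed. The proofs of Lemma 2 and Theorem 1 then give the result.

Let $b$ be the smallest value of $f$ over all sampled triples, minus $\epsilon/4$. Set aside one index attaining it, and group the other exposed indices as in Lemma 2. By Lemma 1, each point of a group is at distance at least $\epsilon/30$ from the convex hull of the others. The group therefore splits into four convex or concave chains, each strictly monotone in both coordinates. After reflecting the axes, we may consider a concave increasing chain.

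Let $h_i=\|u_i-u_i^-\|$. Split the chain into at most $C\Lambda^2$ parts. In each part, require that the $h_i$ are all zero or all lie in one interval $[h,1.1h]$, and that the heights $f(u_i^-)-b$ lie in one interval $[t,1.1t]$ with $t\ge\epsilon/4$. There are at most $C\Lambda^3$ parts in total, so it suffices to bound the size of each by $C\epsilon^{-1/3}\Lambda$.

List a part as $u_i=(x_i,y_i)$, $i=1,\dots,k$, from left to right. Let $P$ be its piecewise linear interpolant, with slope $s_i\in[\epsilon/4,4/\epsilon]$ on an interval of length $\alpha_i=x_{i+1}-x_i$. The distance condition gives, for $1<i<k$,

$$\min\{\alpha_{i-1},\alpha_i\}(s_{i-1}-s_i)\ge\epsilon/30. \tag{10}$$

Let $D_i$ be the height of $u_i$ above the chord from $u_1$ to $u_k$, and let $r_i$ be $s_i$ minus the slope of that chord. By (10), consecutive $r_i$ differ by at least $\epsilon/30$. Hence, for all but three interior indices, $r_{i-1}$ and $r_i$ are both at least $\epsilon/30$ or both at most $-\epsilon/30$. In the first case, (10) gives

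$$\epsilon/30\le(D_i-D_{i-1})\log(r_{i-1}/r_i).$$

Over such indices with $D_i<3w$, the first factors sum to at most $3w$ and the second to at most $C\Lambda$. By the Cauchy–Schwarz inequality, there are at most $C\sqrt{w\Lambda/\epsilon}$ of them. The second case is symmetric. Moreover, at most $1/w$ indices have $y_i-y_{i-1}>w$, and at most $C\Lambda$ have $s_{i-1}>1.1s_i$.

Thus, if $k>C\epsilon^{-1/3}\Lambda$, some index $i$ satisfies

$$D_{i-1},D_i,D_{i+1}\ge3w,\qquad y_i-y_{i-1}\le w,\qquad s_{i-1}\le1.1s_i.$$

Since $(x_i,y_{i-1})\in X$, we have $y_i-y_{i-1}\le h_i\le w$. Let $j\in\{i-1,i+1\}$ be the neighbor that is closer in the first coordinate, and let $j'$ be the other. Note that $j\notin\{1,k\}$, because $D_j>0$.

The first coordinate of $2u_i-u_j$ lies between $x_i$ and $x_{j'}$. Its height above $P$ is the left side of (10), which is at most $0.1h_i$. Consequently, $z=2u_i^--u_j$ lies below $P$ by an amount between $1.9h$ and $2w$. It is therefore below the segment $[u_i^-,u_{j'}^-]$ and above the segment $[u_1^-,u_k^-]$. So $z$ belongs to the convex hull of these four points, all of which come from indices other than $j$.

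The witness $\phi_j$ thus satisfies $\phi_j(z)\le b+1.1t+2\tau$ and $\phi_j(u_j)\le b$. By convexity,

$$t-2\tau\le\phi_j(u_i^-)-b\le0.55t+\tau.$$

This is impossible, since $t\ge\epsilon/4$ and $\tau=\epsilon/240$. □

In the lower bound, each level differs from an evenly spaced one by at most $1/(2m)$ of a step. The logarithmic evaluation bounds known for the integer lattice in fixed dimension [20] therefore depend on its exact spacing. For grids with $m\ge3$ and fixed positive noise, Theorems 3 and 5 place the worst-case exponent between $(m+5)/3$ and $(m+3)/2$. We have not determined its exact value.
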